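# Scenario bounds with relative error for the minimum risk problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many scenarios are needed to bound, from below and from above, the probability that the cost of a two-stage linear program exceeds a threshold, when this probability may be small. The recourse is continuous, fixed and complete. The right-hand side and the technology matrix depend affinely on a random vector of fixed dimension $d\ge2$. For every distribution with bounded support we prove that there are two discrete distributions whose risks bound the true risk from either side up to a factor $1+\eta$, simultaneously for all such programs, decisions and thresholds. Both reproduce the probabilities of halfspaces with relative error $O(\eta)$ down to a prescribed level $p$. Up to logarithmic factors, $\eta^{-d}p^{-\lfloor d/2\rfloor}$ scenarios suffice, and for small $\eta$ this order is necessary in the worst case for either bound. For unbounded distributions the upper bound on the risk acquires an arbitrarily small additive term. The proofs establish existence and do not give an efficient algorithm.

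*Keywords:* Stochastic Programming; Risk Aversion; Scenario Generation; Bounds; Rare Events.

# 1 Introduction

Algorithms for recourse programs work with finitely many scenarios, so the distribution of the data is usually replaced by a discrete one before anything is solved. When expected cost is minimized, the direction of the resulting error can be controlled. The inequalities of Jensen and of Edmundson and Madansky provide two discrete distributions which bound the expectation of every convex function, and hence serve all recourse models at once (see Madansky [17] or Birge and Louveaux [2]). In this paper we find their counterpart for the minimum risk criterion and determine, up to logarithmic factors, how many scenarios it needs.

Let $\xi\in\mathbb R^d$, $d\ge2$, have distribution $\mu$, and let the right-hand side $h(\xi)$ and the technology matrix $T(\xi)$ be affine in $\xi$. The minimum risk problem of Riis and Schultz [19] is

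$$MRP(\mu)\qquad \operatorname{val}(\mu)=\inf\{\mathcal Q(x,\mu):x\in X\},$$

where $X$ is non-empty, $\phi$ is a threshold, and

$$\mathcal Q(x,\mu)=\mu\{\xi: c^Tx+\Phi(h(\xi)-T(\xi)x)>\phi\},\qquad \Phi(\tau)=\min\{q^Ty:Wy\ge\tau,\ y\ge0\}.$$

A *model* is a choice of $c,q,W,h,T,X,\phi$, of any dimensions, satisfying the two assumptions of [19]:

(A1) The dual feasible set $\{u\ge0:W^Tu\le q\}$ is non-empty.

(A2) The second stage is feasible for every right-hand side.

By duality, the outcomes with cost at most $\phi$ form a convex polyhedron, with one inequality for each vertex of the dual feasible set. Every polyhedron $\{B\xi\le b\}$ arises in this way: let $W$ be a column of ones, $q=1$, $h(\xi)=B\xi-b$, and $c,T,\phi$ zero. This suggests the following definitions.

A distribution $\nu$ is an *$\eta$-minorant* of $\mu$ if

$$\nu(C^c)\le(1+\eta)\mu(C^c)\quad\text{for all convex Borel sets }C, \tag{1.1}$$

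and an *$\eta$-majorant* of $\mu$ if

$$\mu(C^c)\le(1+\eta)\nu(C^c)\quad\text{for all convex Borel sets }C. \tag{1.2}$$

A majorant certifies the risk of any decision in any model, however that decision was found. A minorant bounds the optimal value from below.

Valid bounds may still be uninformative at the small probabilities which concern a risk averse decision maker. We therefore call $\nu$ *$(\eta,p)$-accurate* if, for all $k\ge1$ and all open halfspaces $H_1,\dots,H_k$,

$$\Big|\nu\Big(\bigcup_{i=1}^kH_i\Big)-\mu\Big(\bigcup_{i=1}^kH_i\Big)\Big|\le\eta\sum_{i=1}^k\big(\mu(H_i)+p\big). \tag{1.3}$$

Thus $p$ is the smallest risk level that the scenarios have to resolve.

We show that, for $0<\eta,p\le1/2$, every $\mu$ with bounded support has an $(\eta,p)$-accurate $\eta$-minorant and an $(\eta,p)$-accurate $\eta$-majorant with

$$O\big(\eta^{-d}\,p^{-\lfloor d/2\rfloor}\,\ln^{d+1}(1/\eta)\,\ln(1/p)\big) \tag{1.4}$$

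scenarios, where the constant depends only on $d$. For $\eta\le1/(20d^2)$ we prove a worst-case lower bound which differs from (1.4) only by the logarithms. Bounds with absolute error $\eta p$ would require order $(\eta p)^{-d}$ scenarios, so working with relative error at least halves the exponent of $1/p$. With two or three random factors the dependence on $1/p$ is nearly linear.

Discretization of the minimum risk problem is justified in [19] by weak continuity, under a density assumption, and by a polyhedral discrepancy whose number of facets depends on the model. Scenario reduction with respect to discrepancies was studied by Henrion, Küchler and Römisch [12], and sampling for a given model by, among others, Calafiore and Campi [5] and Luedtke and Ahmed [16]. For $k=1$, condition (1.3) is essentially the relative approximation property studied by Har-Peled and Sharir [11], which large random samples possess.

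Neither sampling nor selection from the support can give (1.1) or (1.2) in general. Let $\mu$ be uniform on a circle and let $\nu$ have finite support $Z$ on that circle. Then $\operatorname{conv}Z$ violates (1.2), and the closed disc with $Z$ removed violates (1.1).

The closest earlier result known to us is due to Bukh and Nivasch [4]. They showed that every finite point set has a *one-sided $\varepsilon$-approximant*, which is the absolute-error version of a minorant, of size bounded in terms of $d$ and $\varepsilon$. Their bound rests on a Ramsey theorem and is of tower type. Such approximants strengthen weak $\varepsilon$-nets, for which polynomial bounds are known (Chazelle et al. [6], Rubin [20]). These results concern absolute error, and they do not bound the risk from above.

The plan is as follows. Section 2 collects tools from convexity and probability. In Section 3 we move the points of a distribution so that convex sets can be replaced by polyhedra of controlled complexity. Section 4 turns this into minorants and majorants with few scenarios. The bound (1.4) and its consequences for $MRP(\mu)$ are proved in Section 5, and the lower bound in Section 6. Section 7 concludes.

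# 2 Prerequisites

Constants in $O(\cdot)$, and constants called $K,K_1,K_2$, depend only on $d$. Convex sets are assumed to be Borel, and $[n]=\{1,\dots,n\}$. Repetitions are allowed when we speak of the uniform distribution on $\xi_1,\dots,\xi_n$. A halfspace is *rational* if it is given by an inequality with rational coefficients. We use Helly's theorem, the minimax theorem for finite games, and the fixed point theorems of Brouwer and Kakutani.

For a finitely supported distribution $\kappa$, let $\operatorname{cen}\kappa$ be the intersection of the sets $\operatorname{conv}S$ with $S\subseteq\operatorname{supp}\kappa$ and $\kappa(S)>d/(d+1)$. Its elements are the *centerpoints* of $\kappa$. This set is compact and convex, and it is non-empty by Helly's theorem. For convex $C$,

$$z\in\operatorname{cen}\kappa,\ z\notin C\quad\Longrightarrow\quad\kappa(C^c)\ge\frac1{d+1}. \tag{2.1}$$

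Since the defining inequality is strict, the mapping $\operatorname{cen}$ has a closed graph on the distributions supported in a fixed finite set.

We quote two results.

**Proposition 2.1.** *(a) A countable class $\mathcal E$ of Borel sets with VC dimension at most $D$ has at most $(m+1)^D$ traces on any $m$ points. The empirical distribution $\sigma_m$ of $m$ independent observations from $\sigma$ satisfies*

$$P\Big(\sup_{E\in\mathcal E}|\sigma_m(E)-\sigma(E)|>t\Big)\le8(m+1)^De^{-mt^2/32}.$$

*(b) Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. Intersections of at most $V$ halfspaces, and convex hulls of at most $V$ points, have VC dimension $O(V\ln 2V)$.*

See Devroye, Györfi and Lugosi [9, Chapters 12 and 13] for (a), and Blumer et al. [3] and Kupavskii [15] for (b).

If a centerpoint $o$ of $\kappa$ lies outside the convex hull of a sample from $\kappa$, some rational halfspace contains the sample but not $o$. Thus (2.1) and part (a) give, for $m\ge0$,

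$$P(o\notin\text{convex hull of $m$ independent observations})\le K_1e^{-m/K_1}. \tag{2.2}$$

The second result is the shallow cutting lemma of Matoušek [18].

**Proposition 2.2.** *Let $m$ hyperplanes in general position and a point $o$ on none of them be given, and let $1\le k\le m$. The points separated from $o$ by at most $k$ of the hyperplanes can be covered by $O((m/k)^{\lfloor d/2\rfloor})$ closed, full-dimensional, possibly unbounded simplices, the interior of each of which meets at most $k$ of the hyperplanes.*

The next lemma allows us to work with finitely supported distributions.

**Lemma 2.1.** *Let $\alpha_n\to\alpha$ and $\beta_n\to\beta$ weakly, and let $a>0$. If $\alpha_n(C)\le a\beta_n(C)+b$ for all $n$ and all convex $C$, then $\alpha(C)\le a\beta(C)+b$ for all convex $C$.*

*Proof.* Let $C$ be compact and convex, and let $C_\delta$ be its closed $\delta$-neighbourhood. The portmanteau theorem gives

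$$\alpha(C)\le\liminf_n\alpha_n(C_\delta)\le a\limsup_n\beta_n(C_\delta)+b\le a\beta(C_\delta)+b.$$

Let $\delta\to0$. The general case follows from inner regularity of $\alpha$, since the convex hull of a compact subset of $C$ is a compact subset of $C$. □

Part (a) of the following lemma is a standard sampling argument, cf. Gärtner and Welzl [10] and [5]. Part (b) is a weak form of Kalai's fractional Helly theorem [13].

**Lemma 2.2.** *Let $B$ be a non-empty compact convex set of dimension at most $r$. Let $D_1,D_2,\dots$ be independent, identically distributed closed convex sets taking finitely many values, and put $E_k=B\cap D_1\cap\dots\cap D_k$.*

*(a) If $w_k$ denotes the lexicographically smallest point of $E_k$, then*

$$P(E_k\ne\emptyset,\ w_k\notin D_{k+1})\le\frac{r+1}{k+1}.$$

*The same holds for the lexicographically largest point.*

*(b) If $r=d-1$, some $z\in B$ satisfies $P(z\notin D_1)\le4d\,P(E_d=\emptyset)^{1/d}$.*

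*Proof.* (a) Apply Helly's theorem in the affine hull of $B$ to the sets $B\cap D_i$, $i\le k+1$. If $E_{k+1}\neq\emptyset$, include also the convex set of points of $B$ lexicographically smaller than $w_{k+1}$. We obtain at most $r+1$ indices which already force emptiness, or already determine $w_{k+1}$. Only for these indices $i$ can omitting $D_i$ leave a non-empty set whose smallest point is outside $D_i$. The claim follows by symmetry.

(b) Let $\theta=\min_{z\in B}P(z\notin D_1)$. Assume $\theta>0$ and put $k=\lfloor2d/\theta\rfloor$. By (a), $\theta P(E_k\ne\emptyset)\le d/(k+1)<\theta/2$. By Helly's theorem,

$$1/2<P(E_k=\emptyset)\le k^dP(E_d=\emptyset),$$

which gives the result. □

# 3 Structural properties

Throughout this section $\Delta$ is a $d$-dimensional simplex, $0<\varepsilon\le1/2$, and $\xi_1,\dots,\xi_n\in\Delta$ are numbered so that their first coordinates are non-decreasing. Let $L_j$ be the set of points of $\Delta$ with the same first coordinate as $\xi_j$. We call $A\subseteq[n]$ *large* if $|A|\ge\varepsilon n$, and we put

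$$\beta=\varepsilon^{d-1}\big(8d(d+1)\big)^{-d}.$$

We shall move each $\xi_j$ within $L_j$. The new positions come from a combination of the minimax and fractional Helly theorems, an idea which goes back to Alon and Kleitman [1].

**Lemma 3.1.** *Let $B_j\subseteq L_j$ be non-empty, compact and convex. For each $\tau$ in a finite set, let $A_\tau$ be large and let $(D_{\tau j})_{j\in A_\tau}$ be a random family of closed convex sets taking finitely many values. Suppose that for all $\tau_1,\dots,\tau_d$, not necessarily distinct, independent realizations of their families satisfy*

$$\mathbb E\,\Big|\Big\{j\in\bigcap_{i=1}^dA_{\tau_i}:\ B_j\cap\bigcap_{i=1}^dD_{\tau_ij}=\emptyset\Big\}\Big|\le\beta\max_i|A_{\tau_i}|. \tag{3.1}$$

*Then there are finitely supported distributions $\kappa_j$ on $B_j$ such that, for every $\tau$,*

$$\mathbb E\sum_{j\in A_\tau}\kappa_j(D_{\tau j}^c)\le\frac{|A_\tau|}{2(d+1)}.$$

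*Proof.* Consider the game in which one player chooses $(z_j)\in\prod_jB_j$, the other chooses $\tau$, and the first pays $|A_\tau|^{-1}\sum_{j\in A_\tau}P(z_j\notin D_{\tau j})$. There are finitely many payoff vectors. It therefore suffices to answer each mixed strategy $(\lambda_\tau)$ at cost at most $1/(2(d+1))$. The $\kappa_j$ are then the marginals of an optimal mixed strategy of the first player.

Put $\rho_j=\sum_{\tau:j\in A_\tau}\lambda_\tau/|A_\tau|$, and ignore indices with $\rho_j=0$. Define a random set $D^j$ by choosing $\tau$ with $j\in A_\tau$ with probability $\lambda_\tau/(\rho_j|A_\tau|)$ and then drawing $D_{\tau j}$. Let $b_j$ be the probability that $d$ independent copies of $D^j$ have no common point in $B_j$. By (3.1),

$$\sum_j\rho_j^db_j\le\sum_{\tau_1,\dots,\tau_d}\Big(\prod_{i=1}^d\frac{\lambda_{\tau_i}}{|A_{\tau_i}|}\Big)\beta\max_i|A_{\tau_i}|\le\beta(\varepsilon n)^{1-d}.$$

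Choose $z_j$ by Lemma 2.2 (b). By Hölder's inequality the cost is

$$\sum_j\rho_jP(z_j\notin D^j)\le4d\sum_j(\rho_j^db_j)^{1/d}\le4d\,(\beta\varepsilon^{1-d})^{1/d}=\frac1{2(d+1)}.\qquad\square$$

**Proposition 3.1.** *There are $y_1,\dots,y_n\in\Delta$ such that every convex set $C$ contains a convex hull $R$ of $O(\varepsilon^{1-d}\ln(1/\varepsilon))$ of the points $\xi_j$ with*

$$|\{j:\xi_j\in C,\ y_j\notin R\}|\le\varepsilon n.$$

*Proof.* For large $A$, draw $v$ indices independently and uniformly from $A$, and let $R_A$ be the convex hull of the corresponding points. We apply Lemma 3.1 to all large sets $A$, with $B_j=L_j$ and $D_{Aj}=R_A$.

Given $A_1,\dots,A_d$, let $I=\bigcap_iA_i$ and $a=\max_i|A_i|$. For $1\le t\le|I|$, let $o_t^-$ and $o_t^+$ be centerpoints of the uniform distributions on the first $t$ and the last $t$ of the points $\xi_j$, $j\in I$. The number of draws from $A_i$ among these $t$ indices is binomial with parameters $v$ and $t/|A_i|$. Conditioning on this number and using (2.2) gives

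$$P(o_t^\pm\notin R_{A_i})\le K_1e^{-vt/(K_2a)}.$$

Let $j$ be the $t$-th element of $I$ from the beginning and the $t'$-th from the end. The segment $[o_t^-,o_{t'}^+]$ meets $L_j$. Hence $j$ is counted in (3.1) only if one of the endpoints lies outside some $R_{A_i}$. Summing over $t$, the left side of (3.1) is $O(a/v)$. So (3.1) holds for some $v=O(\varepsilon^{1-d})$.

Choose $y_j\in\operatorname{cen}\kappa_j$. By (2.1), $\mathbb E|\{j\in A:y_j\notin R_A\}|\le|A|/2$ for every large $A$.

Given $C$, start with $A=\{j:\xi_j\in C\}$. While $A$ is large, choose a realization of $R_A$ which contains $y_j$ for at least half of the $j\in A$, and remove those indices from $A$. This stops after at most $1+\log_2(1/\varepsilon)$ rounds. Let $R$ be the convex hull of the chosen sets. □

For upper bounds on the risk the roles must be reversed: the given point $\xi_j$ has to be a centerpoint of a distribution which depends on the new points. We arrange this by a fixed point argument.

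**Proposition 3.2.** *There are $y_1,\dots,y_n\in\Delta$ such that every compact convex set $C$ is contained in an intersection $R$ of $O(\varepsilon^{1-d}\ln(1/\varepsilon))$ rational open halfspaces with*

$$|\{j:\xi_j\notin C,\ y_j\in R\}|\le\varepsilon n.$$

*Proof.* A *test* $\tau$ consists of a large set $A_\tau$ and rational closed halfspaces $G_{\tau j}\not\ni\xi_j$, $j\in A_\tau$. Let $R_\tau$ be the intersection of $v$ of these halfspaces, with indices drawn independently and uniformly from $A_\tau$. Put $L=\prod_jL_j$.

We claim that for some $v=O(\varepsilon^{1-d})$ there is $Y=(y_j)\in L$ such that every test has a realization of $R_\tau$ with

$$|\{j\in A_\tau:y_j\in\operatorname{int}R_\tau\}|\le|A_\tau|/2. \tag{3.2}$$

The claim implies the proposition. For each $j$ with $\xi_j\notin C$, choose a rational closed halfspace which excludes $\xi_j$ and contains $C$ in its interior. Apply (3.2) repeatedly to the indices whose $y_j$ has not yet been excluded, as in the preceding proof, and intersect the sets $\operatorname{int}R_\tau$ obtained.

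For each test, the set of $Y$ for which some realization satisfies (3.2) is closed. Since $L$ is compact, it suffices to treat a finite set of tests, with $v$ independent of that set. We do so in three steps.

*Step 1.* Fix $Y\in L$. Let $F_j$ be the smallest face of $\Delta$ containing $y_j$, and let $B_j(Y)=L_j\cap F_j$. Put $D_{\tau j}=G_{\tau j}$ if $y_j\in R_\tau$, and $D_{\tau j}=\mathbb R^d$ otherwise. We verify (3.1).

Take tests $\tau_1,\dots,\tau_d$ with independent realizations $R_1,\dots,R_d$. For a face $F$ of $\Delta$ and $I\subseteq[d]$, let $w^-_{FI}$ and $w^+_{FI}$ be the lexicographically smallest and largest points of $F\cap\bigcap_{i\in I}R_i$, if this set is non-empty.

Suppose that $j$ is counted in (3.1), and take $F=F_j$ and $I=\{i:y_j\in R_i\}$. The set just considered contains $y_j$, so the segment $[w^-_{FI},w^+_{FI}]$ meets $B_j(Y)$. Consequently one of its endpoints lies outside $G_{\tau_ij}$ for some $i\in I$.

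Now fix $F$, $I$, $i\in I$ and the sign, and condition on the realizations other than $R_i$. By Lemma 2.2 (a), the expected number of $j\in A_{\tau_i}$ for which $w^\pm_{FI}$ exists and lies outside $G_{\tau_ij}$ is at most $(d+1)|A_{\tau_i}|/(v+1)$. There are $O(1)$ such choices. Thus (3.1) holds for some $v=O(\varepsilon^{1-d})$ depending only on $d$ and $\varepsilon$.

Lemma 3.1 gives finitely supported $\kappa_j$ such that, for all $j$ and all tests under consideration,

$$\operatorname{supp}\kappa_j\subseteq B_j(Y),\qquad\sum_{j\in A_\tau}P(y_j\in R_\tau)\,\kappa_j(G_{\tau j}^c)\le\frac{|A_\tau|}{2(d+1)}. \tag{3.3}$$

*Step 2.* The faces of $\Delta$ and the realizations of the $R_\tau$ form a finite family of closed sets. If $Y'$ is close to $Y$, each of these sets which contains $y_j'$ also contains $y_j$. Hence $B_j(Y)\subseteq B_j(Y')$ and $P(y'_j\in R_\tau)\le P(y_j\in R_\tau)$. The same $\kappa_j$ therefore satisfy (3.3) in a neighbourhood of $Y$.

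Conditions (3.3) are convex in $(\kappa_j)$. A finite partition of unity on $L$ thus yields distributions $\kappa_j(Y)$ which satisfy (3.3), are supported in a fixed finite set, and depend continuously on $Y$.

*Step 3.* Let $\pi_j$ be the Euclidean projection onto $L_j$. Kakutani's theorem on $L\times L$ gives $Y$ and $(z_j)$ with

$$y_j=\pi_j(y_j+\xi_j-z_j),\qquad z_j\in\operatorname{cen}\kappa_j(Y)\qquad(j\in[n]).$$

The first relation says that $\langle\xi_j-z_j,w-y_j\rangle\le0$ for all $w\in L_j$. We may take $w=\xi_j$. Since $y_j$ is in the relative interior of $F_j$ and $z_j\in B_j(Y)$, we may also take $w=y_j+t(y_j-z_j)$ for small $t>0$. Dividing the second inequality by $t$ and adding it to the first gives $\|\xi_j-z_j\|^2\le0$.

So $\xi_j$ is a centerpoint of $\kappa_j(Y)$, and (2.1) gives $\kappa_j(Y)(G^c_{\tau j})\ge1/(d+1)$. By (3.3), $\sum_{j\in A_\tau}P(y_j\in R_\tau)\le|A_\tau|/2$. Hence some realization satisfies (3.2). □

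# 4 Discrete minorants and majorants

We now reduce the number of points. The first lemma passes from a good grouping for each weighting of the tests to a single grouping which is good for all of them. It is a sampling version of the reweighting method of Chazelle and Welzl [7], and we use it again in Section 5.

Let $\mathcal Y$ be a compact metric space with closed subsets $\mathcal Y_1,\dots,\mathcal Y_n$ having a common point. An *assignment* is an element $(g_j)$ of $\prod_j\mathcal Y_j$. A *loss* is a tuple $\ell=(\ell_1,\dots,\ell_n)$ of indicator functions of open subsets of $\mathcal Y$.

**Lemma 4.1.** *Let $0<\varepsilon\le1/2$, let $M,D,\Lambda\ge2$ be integers, and let $\mathcal L$ be a countable family of losses with budgets $b_\ell\ge\varepsilon$. Assume:*

*(i) For all non-negative weights $(\lambda_\ell)$ with finite support, some assignment with at most $M$ distinct values satisfies*

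$$\sum_\ell\lambda_\ell\,\frac1n\sum_j\ell_j(g_j)\le\sum_\ell\lambda_\ell b_\ell.$$

*(ii) The members of $\mathcal L$ have at most $(\Lambda m)^D$ distinct restrictions to any $m\ge1$ points of $\mathcal Y$.*

*Then there are distributions $\kappa_j$ on $\mathcal Y_j$, all supported in one set of $O(M\ln(1/\varepsilon)+D\varepsilon^{-1}\ln(\Lambda D/\varepsilon))$ points, such that*

$$\frac1n\sum_j\int\ell_j\,d\kappa_j\le8b_\ell\qquad(\ell\in\mathcal L).$$

*Proof.* Replacing each index by $M$ copies, and averaging over the copies at the end, we may assume that $M$ divides $n$. An assignment with at most $M$ values can be described by a partition of $[n]$ into $2M$ possibly empty blocks of size at most $n/M$, together with a point of $\bigcap_{j\in J}\mathcal Y_j$ for each block $J$. All such partitions with points form a compact metric space. On this space each average loss is lower semicontinuous and takes finitely many values.

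By (i) and the minimax theorem, for every finite subfamily of $\mathcal L$ some distribution on this space keeps the expected average losses within their budgets. These conditions are weakly closed, so by compactness one distribution does this for all of $\mathcal L$.

Draw from this distribution, and select one of the $2M$ blocks uniformly. Denote the block by $J$ and its point by $w$. Then $P(j\in J)=1/(2M)$, and

$$f_\ell=\frac Mn\sum_{j\in J}\ell_j(w)\quad\text{satisfies}\quad0\le f_\ell\le1,\quad\mathbb Ef_\ell\le b_\ell/2.$$

Take $N$ independent copies $(J_t,w_t)$, with values $f_{\ell t}$, and put $S=\sup_\ell\sum_t(f_{\ell t}-3\mathbb Ef_\ell)$. With a second independent sample $f'_{\ell t}$ and independent random signs $s_t$,

$$\mathbb ES\le\mathbb E\sup_\ell\sum_t(f_{\ell t}-3f'_{\ell t})=\mathbb E\sup_\ell\sum_t\big(2s_t(f_{\ell t}-f'_{\ell t})-(f_{\ell t}+f'_{\ell t})\big).$$

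Condition on both samples. By (ii), the last supremum involves at most $(2\Lambda N)^D$ distinct sums. For $a,a'\in[0,1]$ we have $\cosh(a-a')\le e^{(a+a')/2}$, so the exponential of half of each sum has expectation at most one. Jensen's inequality gives $\mathbb ES\le2D\ln(2\Lambda N)$.

Call $j$ *bad* if it belongs to fewer than $N/(4M)$ of the sets $J_t$, and let $\omega$ be the fraction of bad indices. Chernoff's bound gives $\mathbb E\omega\le e^{-N/(16M)}$. For a suitable $N$ of the stated order, $\mathbb E(\omega+4S/N)\le2\varepsilon$. Fix an outcome with $\omega+4S/N\le2\varepsilon$.

For bad $j$, let $\kappa_j$ be the unit mass at a fixed common point of $\mathcal Y_1,\dots,\mathcal Y_n$. Otherwise let it be uniform on the $w_t$ with $j\in J_t$. Then

$$\frac1n\sum_j\int\ell_j\,d\kappa_j\le\omega+\frac4N\sum_tf_{\ell t}\le\omega+\frac{4S}N+6b_\ell\le8b_\ell.\qquad\square$$

To verify (i) we need points which are determined by only $d$ convex sets. Part (b) below is related to Kovalev's bound [14] on the number of holes in a union of convex sets. The intersection of an empty family is $\mathbb R^d$.

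**Lemma 4.2.** *(a) The point of smallest norm in a non-empty intersection of finitely many closed convex sets is the point of smallest norm in the intersection of at most $d$ of them.*

*(b) Let $U_1,\dots,U_k$ be open and convex, and let $y$ be a point of largest norm outside their union. Then $y$ is the point of smallest norm in the intersection of at most $d$ of the sets $\operatorname{cl}U_i$.*

*Proof.* In both parts we may assume that the point $y$ in question is non-zero.

(a) Apply Helly's theorem to the given sets and the ball $\{z:\|z\|<\|y\|\}$. Any subfamily with empty intersection includes the ball, because all the other sets contain $y$.

(b) The hemisphere $\Sigma=\{y+u:\|u\|=\delta,\ \langle u,y\rangle\ge0\}$ consists of points of norm larger than $\|y\|$, so it is covered by the $U_i$. Choose $\delta>0$ so small that $y\in\operatorname{cl}U_i$ whenever $U_i$ meets $\Sigma$. Choose closed sets $\Sigma_i\subseteq\Sigma\cap U_i$ covering $\Sigma$. For $z\in\Sigma$, put $U(z)=\bigcap_{i:z\in\Sigma_i}U_i$. This is an open convex set containing $z$ but not $y$.

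Suppose that every $U(z)$ meets $H=\{w:\langle w-y,y\rangle<0\}$. We have $U(z')\supseteq U(z)$ for $z'$ near $z$. A partition of unity therefore gives a continuous map $\psi$ with $\psi(z)\in U(z)\cap H$ on $\Sigma$. The map

$$z\mapsto y-\delta\,\frac{\psi(z)-y}{\|\psi(z)-y\|}$$

takes $\Sigma$ into itself, and it has a fixed point $z$ by Brouwer's theorem. Then $y\in[z,\psi(z)]\subseteq U(z)$, a contradiction.

Hence some $U(z)$ is disjoint from $H$, and so is its closure. As $U(z)\neq\emptyset$, this closure equals $\bigcap_{i:z\in\Sigma_i}\operatorname{cl}U_i$. It contains $y$, which is therefore its point of smallest norm. Now apply (a). □

**Proposition 4.1.** *Let $\mu$ be a distribution on a $d$-dimensional simplex $\Delta$, and let $0<\varepsilon\le1/2$. There are distributions $\alpha^-,\alpha^+$ on $\Delta$ with $O(\varepsilon^{-d}\ln^{d+1}(1/\varepsilon))$ atoms such that*

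$$\alpha^-(C^c)-\varepsilon\le\mu(C^c)\le\alpha^+(C^c)+\varepsilon\quad\text{for all convex }C.$$

*Proof.* The distributions on $\Delta$ with at most a given number of atoms form a weakly compact set. By Lemma 2.1 we may therefore assume that $\mu$ is uniform on $\xi_1,\dots,\xi_n$. It suffices to achieve error $18\varepsilon$.

In the *lower case*, let $\sigma$ be uniform on the points $y_j$ of Proposition 3.1, and let $\mathcal E$ consist of the convex hulls $R$ allowed there. In the *upper case*, use the points of Proposition 3.2, and let $\mathcal E$ consist of the complements of the intersections $R$ allowed there. In both cases $\mathcal E$ is a countable class of closed sets, of VC dimension at most $D=O(\varepsilon^{1-d}\ln^2(1/\varepsilon))$. By Proposition 2.1, there are $z_1,\dots,z_m\in\Delta$, with $m=O(\varepsilon^{-d-2})$, whose uniform distribution differs from $\sigma$ by at most $\varepsilon$ on $\mathcal E$.

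We apply Lemma 4.1 to these $m$ indices, with $\mathcal Y=\mathcal Y_j=\Delta$. Each $E\in\mathcal E$ gives the loss $\ell_j(w)=\mathbf 1\{z_j\in E,\ w\notin E\}$, with budget $2\varepsilon$. Condition (ii) holds with $\Lambda=m+2$.

For (i) we use random sampling in the manner of Clarkson [8]. Normalize $\lambda$ and draw $E_1,\dots,E_k$ independently from it. Let $E_{k+1},\dots,E_{k+d+1}$ be the closed halfspaces whose intersection is $\Delta$. Put $E_i^*=E_i$ in the lower case and $E_i^*=\operatorname{cl}(E_i^c)$ in the upper case. For $J\subseteq[k+d+1]$ with $|J|\le d$, let $w_J$ be the point of smallest norm in $\bigcap_{i\in J}E_i^*$, if this set is non-empty. There are at most $M=(k+d+2)^d$ such index sets.

The set $\bigcap_{i:z_j\in E_i}E_i$ is a non-empty compact subset of $\Delta$. Let $g_j$ be its point of smallest norm in the lower case, and a point of largest norm in the upper case. By Lemma 4.2, $g_j$ is one of the $w_J$. No $E_i$ contains $z_j$ without containing $g_j$.

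Fix $j$ and $J$, and condition on the $E_i$ with $i\in J$. If $\lambda\{E:z_j\in E,\ w_J\notin E\}>\varepsilon$, the other draws include no such set with probability at most $(1-\varepsilon)^{k-d}$. Hence

$$\mathbb E\,\lambda\{E:z_j\in E,\ g_j\notin E\}\le\varepsilon+M(1-\varepsilon)^{k-d}\le2\varepsilon$$

for a suitable $k=O(\varepsilon^{-1}\ln(1/\varepsilon))$. Averaging over $j$ proves (i).

Let $\alpha$ be the average of the distributions $\kappa_j$ given by Lemma 4.1. Its number of atoms is $O(\varepsilon^{-d}\ln^{d+1}(1/\varepsilon)+\varepsilon^{-d}\ln^3(1/\varepsilon))$, which has the required order because $d\ge2$. Moreover $\alpha(E)\ge\sigma(E)-17\varepsilon$ for all $E\in\mathcal E$. In the lower case,

$$\alpha(C)\ge\alpha(R)\ge\sigma(R)-17\varepsilon\ge\mu(C)-18\varepsilon.$$

In the upper case we may replace $C$ by the compact set $\operatorname{conv}(C\cap\operatorname{supp}\alpha)$, and then

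$$\alpha(C)\le\alpha(R)\le\sigma(R)+17\varepsilon\le\mu(C)+18\varepsilon.\qquad\square$$

The absolute error can be exchanged for a relative one. From now on a simplex is the convex hull of any $d+1$ points, and may be degenerate.

**Proposition 4.2.** *Let $\mu$ be finitely supported in a simplex $\Delta$, and let $0<\eta\le1/2$. Then $\mu$ has an $\eta$-minorant and an $\eta$-majorant, each supported on $O(\eta^{-d}\ln^{d+1}(1/\eta))$ points of $\Delta$.*

*Proof.* A degenerate simplex is an affine image of a non-degenerate one. We can lift $\mu$ and push the resulting distributions forward, since preimages of convex sets are convex. So assume that $\Delta$ has dimension $d$.

For the majorant, put $\theta=\eta/(1+\eta)$ and take $\alpha^+$ from Proposition 4.1 with $\varepsilon=\theta/(d+1)$. Let $\nu$ be $(1-\theta)\alpha^+$ plus mass $\varepsilon$ at each vertex of $\Delta$. If $\mu(C^c)>0$, then $C$ misses a vertex, and

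$$\nu(C^c)\ge(1-\theta)(\mu(C^c)-\varepsilon)+\varepsilon\ge\frac{\mu(C^c)}{1+\eta}.$$

For the minorant, take $\alpha^-$ with $\varepsilon=\eta/4$. We keep its support $Z$ and change the weights. It suffices to obtain (1.1) for the finite family $\mathcal C$ of convex hulls of subsets of $\operatorname{supp}\mu$. For non-negative weights $\lambda$ on $\mathcal C$, put $u(z)=\sum_{C\in\mathcal C}\lambda_C\mathbf 1\{z\notin C\}$. By the minimax theorem we must show $\min_Zu\le(1+\eta)\int u\,d\mu$. By homogeneity it is enough to show that $\int u\,d\mu\le1$ implies $\min_Zu\le1+\eta$.

Select each $C\in\mathcal C$ independently with probability $1-e^{-\lambda_C}$, and let $G$ be the intersection of the selected sets. Then $G$ is convex and $P(z\in G)=e^{-u(z)}$. By Proposition 4.1 and Jensen's inequality,

$$\max_Ze^{-u}\ge\mathbb E\alpha^-(G)\ge\mathbb E\mu(G)-\frac\eta4=\int e^{-u}d\mu-\frac\eta4\ge e^{-1}-\frac\eta4\ge e^{-1-\eta}.\qquad\square$$

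# 5 Bounds for the minimum risk problem

The distributions of Proposition 4.2 give valid bounds at every risk level, but they need not resolve small risks. To obtain (1.3), we split $\mu$ into pieces such that a halfspace of small probability meets only pieces of small total mass. The following lemma is a fractional version of Matoušek's shallow partition theorem [18], which treats all probability levels at once.

**Lemma 5.1.** *Let $\mu$ be uniform on points $\xi_1,\dots,\xi_n$ of a simplex $\Xi$, and let $0<p\le1/2$. Then $\mu$ is a mixture $\sum_ta_t\mu_t$ of $O(p^{-\lfloor d/2\rfloor}\ln(1/p))$ distributions $\mu_t$, supported in simplices $\Delta_t\subseteq\Xi$, such that every open halfspace $H$ satisfies*

$$\sum_{t:\,\Delta_t\cap H\ne\emptyset}a_t\le K(\mu(H)+p),\qquad K=\max\{48,d+1\}. \tag{5.1}$$

*Proof.* Let $\mathcal Y=\Xi^{d+1}$ be the space of simplices in $\Xi$, given by their vertices. Let $\mathcal Y_j$ consist of those containing $\xi_j$. These sets are closed, and $\Xi$ belongs to all of them.

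Consider the rational open halfspaces $H$ which have no $\xi_j$ on their boundary and satisfy $\mu(H)<1/(d+1)$. Each gives a loss $\ell_j(\Delta)=\mathbf 1\{\Delta\cap H\ne\emptyset\}$, with budget $6(\mu(H)+p)$. We apply Lemma 4.1 with $\varepsilon=p$. A simplex meets $H$ exactly when one of its vertices lies in $H$. So the losses are indicators of open sets, and (ii) holds with $D=d+1$ and $\Lambda=d+2$.

To prove (i), scale the non-zero weights to be at least $1/p$ and round them up to integers. This at most doubles them. It therefore suffices, for a list $H_1,\dots,H_m$ with $m\ge1/p$, to find an assignment with $O(p^{-\lfloor d/2\rfloor})$ values whose average losses sum to at most $3\sum_i(\mu(H_i)+p)$.

Let $o\in\operatorname{cen}\mu$. By (2.1), $o\notin\operatorname{cl}H_i$ for every $i$. Enlarge and then perturb the $H_i$ to open halfspaces $H_i'\supseteq H_i\cap\Xi$ with boundaries in general position. Do this so slightly that $\operatorname{cl}H_i'$ contains the same points among $o,\xi_1,\dots,\xi_n$ as $H_i$. Then $\xi_j$ is separated from $o$ by $u_j=|\{i:\xi_j\in H_i\}|$ of these boundaries.

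Apply Proposition 2.2 with $k_r=\min\{2^r\lceil pm\rceil,m\}$ for $r=0,1,\dots$, stopping when $k_r=m$. The total number of cells is $O(p^{-\lfloor d/2\rfloor})$. For each $j$, take the least $r$ with $u_j\le k_r$, and a cell of that covering which contains $\xi_j$. Then $k_r\le2u_j+2pm$.

If $H'_i$ meets this cell, then either its boundary meets the interior of the cell, or the cell lies in $\operatorname{cl}H_i'$ and $\xi_j\in H_i$. So at most $k_r+u_j\le3u_j+2pm$ of the $H_i'$ meet the cell. The intersection of each cell with $\Xi$ is a union of $O(1)$ simplices, and we assign to $j$ one which contains $\xi_j$. Since $n^{-1}\sum_ju_j=\sum_i\mu(H_i)$, condition (i) follows.

Let $\Delta_t$ be the simplices in the supports of the resulting $\kappa_j$, and define

$$a_t\mu_t=\frac1n\sum_j\kappa_j(\{\Delta_t\})\,\delta_{\xi_j}.$$

Lemma 4.1 gives the stated number of pieces, and it gives (5.1) for the halfspaces considered. If $\mu(H)\ge1/(d+1)$, then (5.1) is trivial. Finally, on the finite set formed by the $\xi_j$ and the vertices of the $\Delta_t$, every open halfspace has the same trace as a rational one whose boundary avoids this set. □

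We can now prove the main result.

**Theorem 5.1.** *Let $d\ge2$ and $0<\eta,p\le1/2$, and let $\mu$ be a distribution on $\mathbb R^d$ with bounded support. Then $\mu$ has an $\eta$-minorant $\nu^-$ and an $\eta$-majorant $\nu^+$ which are both $(\eta,p)$-accurate and have*

$$O\big(\eta^{-d}\,p^{-\lfloor d/2\rfloor}\,\ln^{d+1}(1/\eta)\,\ln(1/p)\big)$$

*atoms. The constant depends only on $d$. The atoms can be chosen in any simplex $\Xi$ containing the support of $\mu$.*

*Proof.* First let $\mu$ be uniform on finitely many points, and decompose it by Lemma 5.1. Put $\theta=\eta/K$. By Proposition 4.2, choose a $\theta$-minorant $\nu_t^-$ and a $\theta$-majorant $\nu_t^+$ of $\mu_t$, both supported in $\Delta_t$. Let $\nu^\pm=\sum_ta_t\nu_t^\pm$. The number of atoms is as stated, and (1.1) and (1.2) follow by summation.

For accuracy, observe that if $\alpha$ is a $\theta$-minorant of $\alpha'$, then $\alpha(C)\ge\alpha'(C)-\theta$ for convex $C$. A union $U$ of $k$ halfspaces is a disjoint union of $k$ convex sets, and its complement is convex. Hence $|\alpha(U)-\alpha'(U)|\le k\theta$.

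This applies to the pairs $(\nu_t^-,\mu_t)$ and $(\mu_t,\nu_t^+)$, and halfspaces which miss $\Delta_t$ can be omitted. For $U=\bigcup_iH_i$, inequality (5.1) therefore gives

$$|\nu^\pm(U)-\mu(U)|\le\theta\sum_ta_t\,|\{i:H_i\cap\Delta_t\ne\emptyset\}|\le\eta\sum_i(\mu(H_i)+p).$$

A general $\mu$ is a weak limit of uniform distributions on finitely many points of $\Xi$. Along a subsequence, their minorants and majorants converge weakly to distributions $\nu^\pm$ obeying the same bound on the number of atoms. Lemma 2.1 preserves (1.1) and (1.2). Inequality (1.3) passes to the limit when the boundaries of the $H_i$ are null sets for $\mu$ and $\nu^\pm$. Every open halfspace is an increasing union of translates with this property, so (1.3) holds in general. □

If $\mu$ has unbounded support, no finitely supported $\nu$ satisfies (1.2), as $C=\operatorname{conv}\operatorname{supp}\nu$ shows. An arbitrarily small additive term is enough to repair this.

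**Corollary 5.1.** *Let $\mu$ be any distribution on $\mathbb R^d$, let $d,\eta,p$ be as in Theorem 5.1, and let $\delta>0$. There are $(\eta,p)$-accurate distributions $\nu^\pm$ of size (1.4), with a constant independent of $\delta$, such that $\nu^-$ is an $\eta$-minorant of $\mu$ and*

$$\mu(C^c)\le(1+\eta)\nu^+(C^c)+\delta\quad\text{for all convex }C.$$

*Proof.* Put $\gamma=\min\{\delta,\eta p/4\}$, and let $\mu'$ be $\mu$ conditioned on a ball of probability at least $1-\gamma$. Apply Theorem 5.1 to $\mu'$ with $\eta/2$ in place of $\eta$. The claims follow from $\mu'\le\mu/(1-\gamma)$ and $|\mu'(B)-\mu(B)|\le\gamma$ for Borel sets $B$. □

For recourse programs the theorem reads as follows.

**Corollary 5.2.** *Let $\mu$ have bounded support, and let $\nu^\pm$ be given by Theorem 5.1. Consider any model satisfying (A1) and (A2), and let $k$ be the number of vertices of its dual feasible set.*

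*(a) For every $x$,*

$$(1+\eta)^{-1}\mathcal Q(x,\nu^-)\le\mathcal Q(x,\mu)\le(1+\eta)\mathcal Q(x,\nu^+).$$

*The optimal values satisfy the same inequalities.*

*(b) For every $x$, $\ |\mathcal Q(x,\nu^\pm)-\mathcal Q(x,\mu)|\le k\eta(\mathcal Q(x,\mu)+p)$.*

*(c) Every optimal solution $x^+$ of $MRP(\nu^+)$ satisfies*

$$\mathcal Q(x^+,\mu)\le(1+\eta)\big((1+k\eta)\operatorname{val}(\mu)+k\eta p\big).$$

*Proof.* The event defining $\mathcal Q(x,\cdot)$ has a convex complement, which gives (a). This event is empty, the whole space, or a union of at most $k$ open halfspaces, each of probability at most $\mathcal Q(x,\mu)$. This gives (b). For every $x\in X$ we have $\mathcal Q(x^+,\mu)\le(1+\eta)\mathcal Q(x^+,\nu^+)\le(1+\eta)\mathcal Q(x,\nu^+)$, and (c) follows from (b). □

The number $k$ enters only the estimate of the gap between the bounds. Their validity and the number of scenarios do not depend on the model. In particular, $X$ may impose integrality on the first stage.

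# 6 Optimality of the number of scenarios

We show that the two powers in (1.4) are needed together. This remains true if accuracy is demanded only for single halfspaces, and if an additive error $\eta p$ is allowed in the bounds.

**Theorem 6.1.** *Let $d\ge2$, $0<p\le1/2$ and $0<\eta\le1/(20d^2)$. There is a finitely supported distribution $\mu$ on $\mathbb R^d$ with the following property. Let $\nu$ be finitely supported and satisfy (1.3) for $k=1$. Suppose that one of the following holds:*

*(a) $\nu(C^c)\le(1+\eta)\mu(C^c)+\eta p$ for all convex $C$;*

*(b) $\mu(C^c)\le(1+\eta)\nu(C^c)+\eta p$ for all convex $C$.*

*Then $\nu$ has more than $\frac12(40d^2\eta)^{-d}\,p^{-\lfloor d/2\rfloor}$ atoms.*

*Proof.* Put $s=\lfloor d/2\rfloor$, $m=\lceil1/p\rceil+1$ and $r=\lfloor1/(20d^2\eta)\rfloor\ge1$. Let $\Pi$ be the product of $s$ convex $m$-gons, and of an interval if $d$ is odd. It has at least $m^s$ vertices, and each lies on exactly $d$ facets, whose normals are linearly independent. The number $f$ of facets satisfies $fp\le(sm+2)p\le d+1$.

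Write $\Pi=\{z:a_i(z)\le0,\ i\in[f]\}$ with $a_i$ affine. For small $\delta>0$, define the convex functions

$$t_i(z)=\delta^{-2}\max\{a_i(z),0\}^2,\qquad g(z)=\sum_{i=1}^ft_i(z).$$

Choose a vertex of $\Pi$, and integers $n_i\in[r]$ for its $d$ facets. The equations $a_i(z)=\delta\sqrt{n_i}$ determine one point. For small enough $\delta$, all other $a_i$ are negative at each such point. Let $G$ be the set of all these points, and let $\mu$ be uniform on $G$. Then

$$|G|\ge m^sr^d\ge p^{-s}(40d^2\eta)^{-d}.$$

On $G$ the functions $t_i$ are integer-valued and $d\le g\le dr$.

Let $Z=\operatorname{supp}\nu$, and suppose that $|Z|\le|G|/2$, so that $\mu(Z)\le1/2$. Put $G_b=\{z\in G\setminus Z:g(z)=b\}$. Near each point of $G$, the function $g$ is a strictly convex quadratic. It is therefore not constant on any non-degenerate segment containing such a point. It follows that both

$$\{g<b\}\cup G_b\qquad\text{and}\qquad\{g\le b\}\setminus G_b$$

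are convex.

Let $H_i=\{t_i>b\}$ with $b\ge0$, or $H_i=\{t_i\ge b\}$ with $b>0$. These are halfspaces, and $\sum_i\mu(H_i)\le d$. Since both distributions are finitely supported, (1.3) with $k=1$ also holds for closed halfspaces. Hence

$$\sum_{i=1}^f|\nu(H_i)-\mu(H_i)|\le\eta(d+fp)\le3d\eta. \tag{6.1}$$

*Case (a).* Define

$$u(z)=\sum_{b=0}^{dr}\mathbf 1\big\{z\notin\{g<b\}\cup G_b\big\},\qquad w(z)=\sum_{b=1}^r\sum_{i=1}^f\mathbf 1\{t_i(z)\ge b\}.$$

On $G$ we have $w=g$ and $u=g+\mathbf 1_Z$. Thus $\int(u-w)\,d\mu\le1/2$.

At points of $Z$ with $g\le dr$, we have $u=\lfloor g\rfloor+1\ge w+1$. At the other points of $Z$ we have $u-w\ge1-fr$. These other points have total $\nu$-probability at most $\eta p$, by (a) applied to $\{g\le dr\}$. Hence $\int(u-w)\,d\nu\ge1-(d+1)r\eta$.

On the other hand, (a) and (6.1) give

$$\int(u-w)\,d(\nu-\mu)\le2(dr+1)\eta+3dr\eta.$$

Together these inequalities imply $1/2\le9dr\eta$, contradicting the choice of $r$.

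*Case (b).* Now $\mu(C^c)\le\nu(C^c)+2\eta$ for convex $C$. Define

$$u(z)=\sum_{b=1}^{dr}\mathbf 1\big\{z\notin\{g\le b\}\setminus G_b\big\},\qquad w(z)=\sum_{b=0}^{dr}\sum_{i=1}^f\mathbf 1\{t_i(z)>b\}.$$

On $G$ we have $w=g$ and $u=g-\mathbf 1_Z$. Thus $\int(w-u)\,d\mu\le1/2$.

Both functions vanish on $\Pi$. On $Z\setminus\Pi$ we have $w\ge\min\{\lceil g\rceil,dr+1\}=u+1$. Since $\mu(\Pi^c)=1$, it follows that $\int(w-u)\,d\nu\ge\nu(\Pi^c)\ge1-2\eta$.

On the other hand, (b) and (6.1) give

$$\int(w-u)\,d(\nu-\mu)\le3d(dr+1)\eta+2dr\eta.$$

Together these inequalities imply $1/2\le8d^2r\eta$, again a contradiction. □

Each convex set $C$ used in the proof can be replaced by the polytope $\operatorname{conv}(C\cap(G\cup Z))$ without changing its probabilities. The lower bound thus holds even if validity is required only for the recourse models of Section 1.

Taking $p=1/2$ and $\eta=2\varepsilon$ shows that either inequality of Proposition 4.1 requires order $\varepsilon^{-d}$ atoms in the worst case. Indeed, a one-sided absolute bound, applied to a halfspace and to its complement, gives (1.3) for $k=1$. This justifies the comparison with $(\eta p)^{-d}$ in the introduction.

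# 7 Conclusions

For minimum risk problems with continuous, complete recourse and $d\ge2$ random factors entering affinely, we have obtained discrete bounds which are valid for all models at once. For a distribution with bounded support, $\eta^{-d}p^{-\lfloor d/2\rfloor}$ scenarios suffice, up to logarithmic factors, to bound every risk from either side within a factor $1+\eta$ and to resolve halfspace probabilities down to the level $p$ (Theorem 5.1 and Corollary 5.2). Unbounded support costs an arbitrarily small additive term in the upper bound on the risk (Corollary 5.1). For $\eta\le1/(20d^2)$ the number of scenarios is optimal in the worst case up to the logarithms (Theorem 6.1).

We do not know whether the logarithmic factors can be removed. Our construction uses games with very many strategies and, for the majorant, a fixed point theorem. Whether scenario sets of this size can be computed in polynomial time for fixed $d$ is left open.

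# References

[1] N. Alon and D.J. Kleitman. Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Advances in Mathematics*, 96:103–112, 1992.

[2] J.R. Birge and F.V. Louveaux. *Introduction to Stochastic Programming*. Springer, New York, 1997.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

[4] B. Bukh and G. Nivasch. One-sided epsilon-approximants. In M. Loebl, J. Nešetřil, and R. Thomas, editors, *A Journey Through Discrete Mathematics*. Springer, 2017.

[5] G. Calafiore and M.C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102:25–46, 2005.

[6] B. Chazelle, H. Edelsbrunner, M. Grigni, L. Guibas, M. Sharir, and E. Welzl. Improved bounds on weak $\varepsilon$-nets for convex sets. *Discrete & Computational Geometry*, 13:1–15, 1995.

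[7] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4:467–489, 1989.

[8] K.L. Clarkson. New applications of random sampling in computational geometry. *Discrete & Computational Geometry*, 2:195–222, 1987.

[9] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, New York, 1996.

[10] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25:569–590, 2001.

[11] S. Har-Peled and M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete & Computational Geometry*, 45:462–496, 2011.

[12] R. Henrion, C. Küchler, and W. Römisch. Scenario reduction in stochastic programming with respect to discrepancy distances. *Computational Optimization and Applications*, 43:67–93, 2009.

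[13] G. Kalai. Intersection patterns of convex sets. *Israel Journal of Mathematics*, 48:161–174, 1984.

[14] M.D. Kovalev. A property of convex sets and its application. *Matematicheskie Zametki*, 44:89–99, 1988. In Russian.

[15] A. Kupavskii. The VC-dimension of $k$-vertex $d$-polytopes. *Combinatorica*, 40:869–874, 2020.

[16] J. Luedtke and S. Ahmed. A sample approximation approach for optimization with probabilistic constraints. *SIAM Journal on Optimization*, 19:674–699, 2008.

[17] A. Madansky. Bounds on the expectation of a convex function of a multivariate random variable. *Annals of Mathematical Statistics*, 30:743–746, 1959.

[18] J. Matoušek. Reporting points in halfspaces. *Computational Geometry*, 2:169–186, 1992.

[19] M. Riis and R. Schultz. Applying the minimum risk criterion in stochastic recourse programs. Working Paper 2001/3, Department of Operations Research, University of Aarhus, 2001.

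[20] N. Rubin. Stronger bounds for weak epsilon-nets in higher dimensions. arXiv:2104.12654, 2021.
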